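# Efficiency of the Benjamini–Hochberg Procedure under Independence: Lower Bounds for λ-Power Design and the Exact Variance–Power Frontier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether any multiple testing procedure can improve on the central limit theorems for the false discovery fraction (FDF) and true positive fraction (TPF) of the Benjamini–Hochberg (BH) procedure. We consider $m$ independent tests with a fixed non-null proportion, a continuous, strictly decreasing alternative p-value density, and a nominal level above the critical one. First, suppose the alternative is unknown within a sufficiently rich model; finite mixtures of noncentral $t$ distributions suffice. Then, for bounded monotone losses on the $\sqrt m$ scale, no procedure outperforms BH at a suitably shifted level throughout a neighborhood of alternatives. This determines the exact trade-off between the FDF exceedance probability and the $\lambda$-power. Second, BH minimizes both asymptotic variances among procedures that control its false discovery rate (FDR) for all such densities, match its average power to $o(m^{-1/2})$, and have mean squared errors $O(1/m)$. Third, at each lower limiting power we find the least FDF variance among FDR-controlling procedures that exhaust the level to $o(m^{-1/2})$. It is attained by a smoothed BH procedure with the same finite-sample FDR as BH. Under a smoothness condition, a power loss $\Delta$ buys a variance reduction of order $\sqrt\Delta$, with an explicit constant.

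*Keywords:* multiple testing; false discovery rate; average power; $\lambda$-power; asymptotic efficiency; Cramér–Rao bound.

## 1. Introduction

A biomarker panel or an expression study is usually run once. Its investigators therefore care about the fraction of their own discoveries that are false, and the fraction of true effects that their own experiment finds. The procedure of Benjamini and Hochberg (1995) fixes the expectation of the first fraction, and conventional sample size calculations fix the expectation of the second.

Izmirlian (2018) proved central limit theorems (CLTs) for both fractions and turned them into design rules. The nominal level is reduced until the FDF is unlikely to exceed its target. The sample size is then increased until the TPF is likely to exceed a threshold $\lambda$. Both corrections are proportional to an asymptotic standard deviation of the BH procedure.

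One might hope to reduce these costs by using another procedure. BH ignores the shape of the alternative distribution, and an oracle who knows that shape has a strictly less variable FDF. We show that this advantage is lost when the shape must be learned from the p-values. In the mixture model described below, the BH variances are information bounds for the testing problem. We also determine exactly how much the FDF variance can be lowered by giving up power, and construct procedures that do so.

## 2. Definitions and Notation

### 2.1 Distribution of the p-values

Fix $r,f\in(0,1)$ and put $f_0=(1-r)f$. The pairs $(\xi_i,P_i)$, $i\le m$, are i.i.d., and $\xi_i$ is Bernoulli($r$). Given $\xi_i=0$, the p-value $P_i$ is uniform. Given $\xi_i=1$, it has density $h$ and CDF $H$.

We assume that $h\in\mathcal H_0$, the class of continuous, strictly decreasing densities on $(0,1)$. This is a strict form of the monotone likelihood ratio assumption. The marginal density and the local false discovery rate are
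$$g=1-r+rh,\qquad \ell=(1-r)/g .$$
The marginal CDF $G$ is strictly concave, and $\ell$ is strictly increasing with values in $(0,1)$.

**Definition 2.1.** The density $h$ is *supercritical* if $fg(0+)>1$ (Chi, 2007). In that case let $\gamma\in(0,1)$ be the positive solution of $G(\gamma f)=\gamma$, and put
$$t=\gamma f,\qquad \pi=\pi(h)=H(t),\qquad \ell_*=\ell(t),\qquad \mathbf 1_t(p)=I(p\le t).$$

Here $\pi$ is the plug-in average power. We will often use
$$r\pi=(1-f_0)\gamma,\qquad fg(t)=f_0/\ell_*<1 .$$

**Definition 2.2.** A *complete model* is a convex set $\mathcal H\subset\mathcal H_0\cap L^2(0,1)$ whose linear span is dense in $L^2(0,1)$. A *neighborhood* in $\mathcal H$ is a relative $L^2$-neighborhood consisting of supercritical densities.

### 2.2 Procedures and numbers of calls

A *procedure* selects, for each $m$, a set $R_m\subset\{1,\dots,m\}$. The set is measurable with respect to the $\sigma$-field $\mathcal D_m$ generated by the p-values and an independent randomizer. It may depend on $r$, and it need not consist of the smallest p-values. Write
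$$J_m=|R_m|,\qquad S_m=\sum_{i\in R_m}\xi_i,\qquad T_m=J_m-S_m,\qquad M_m=\sum_{i\le m}\xi_i .$$
With $0/0=0$, the FDF is $T_m/J_m$ and the TPF is $S_m/M_m$. Their expectations are the FDR and the average power. The $\lambda$-power is $\mathbb P\{S_m/M_m\ge\lambda\}$. The scaled errors are
$$X_m=\sqrt m\,(T_m/J_m-f_0),\qquad Y_m=\sqrt m\,(S_m/M_m-\pi(h)).$$

The procedure $\mathrm{BHFDR}(f)$ rejects the $J_m=\max\{i:P_{(i)}\le if/m\}$ smallest p-values. For independent p-values, $m_0$ of which are uniform nulls, its FDR is $fm_0/m$ (Benjamini and Yekutieli, 2001). In our model its FDR is therefore $f_0$.

### 2.3 Limits for the BH procedure

For supercritical $h$, define
$$b=\frac{f_0(1-\ell_*)}{\ell_*-f_0},\qquad \kappa=\frac{\gamma(1-\ell_*)}{r(\ell_*-f_0)},$$
$$u(\xi,p)=\frac{(1-\xi)\mathbf 1_t(p)-f_0\gamma}{\gamma},\qquad v(\xi,p)=\frac{\xi(\mathbf 1_t(p)-\pi)+b(\mathbf 1_t(p)-\gamma)}{r}.$$
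Let $(U,V)$ be centered normal with the covariance matrix $\Sigma$ of $(u,v)(\xi_1,P_1)$. Its diagonal entries are
$$\alpha^2=\frac{f_0(1-f_0\gamma)}{\gamma},\qquad \sigma^2=\frac{r\pi(1-\pi)(1+2b)+b^2\gamma(1-\gamma)}{r^2}.$$

For real $a$, let $\mathrm{BH}_a$ denote $\mathrm{BHFDR}\big(f+a/\{(1-r)\sqrt m\}\big)$. Let $\mathrm{BH}_{\infty}$ reject everything and $\mathrm{BH}_{-\infty}$ reject nothing.

**Proposition 2.3.** *If $h$ is supercritical, then under $\mathrm{BH}_a$ the pair $(X_m,Y_m)$ converges in distribution in $[-\infty,\infty]^2$ to $(U+a,V+\kappa a)$.*

This is a routine extension of the CLTs of Neuvial (2008) and Izmirlian (2018). Our $\sigma^2$ agrees with the latter once $\gamma f+\pi$ is replaced by $\pi-\gamma f$ in the expression for $\mathrm{cov}[X_1,W_1(1)]$ there.

## 3. Notions of optimality in multiple testing scenarios

### 3.1 Earlier work

Most optimality results concern expectations or limiting values. Sun and Cai (2007) showed that thresholding $\ell$ is optimal for marginal error rates. Heller and Rosset (2021) characterized optimal FDR control in a known two-group model. Nie and Wu (2023) found the limiting trade-off between false discovery and false non-discovery rates. They showed that it involves a convex hull, and that the oracle BH procedure is first-order optimal when the FDF must be controlled with probability tending to one. Arias-Castro and Chen (2017) and Rabinovich et al. (2020) obtained boundaries and rates in sparse models.

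Fluctuations have mainly been studied one procedure at a time. Genovese and Wasserman (2004) and Neuvial (2008) proved CLTs, and Roquain and Villers (2011) found the extremes of the BH variance over classes of alternatives. Basu et al. (2021) studied an oracle rule for exceedance control and proposed a data-driven version. Efficiency theory has been applied to estimating the null proportion (Nguyen and Matias, 2014). We know of no earlier sharp lower bound, over all procedures, for the $\sqrt m$-scale fluctuations of the FDF and TPF with an unknown alternative.

### 3.2 Criteria on the $\sqrt m$ scale

**Definition 3.1.** A *monotone loss* is a lower semicontinuous function $L:[-\infty,\infty]^2\to[0,1]$ that is nondecreasing in its first argument and nonincreasing in its second.

**Definition 3.2.** Fix a complete model and a supercritical member $h^0$. A pair $(\epsilon,\beta)\in[0,1]^2$ is *attainable with margin $c\in\mathbb R$* if some procedure satisfies
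$$\limsup_m\mathbb P_h\{T_m/J_m>f_0\}\le\epsilon,\qquad \liminf_m\mathbb P_h\{S_m/M_m\ge\pi(h)-c/\sqrt m\}\ge1-\beta$$
for each $h$ in some neighborhood of $h^0$.

Let $z_\epsilon=\Phi^{-1}(1-\epsilon)$. The design of Izmirlian (2018) corresponds to the shift $a=-\alpha z_\epsilon$, and hence to the margin
$$c_{\rm BH}=\kappa\alpha z_\epsilon+\sigma z_\beta .$$

**Definition 3.3.** A procedure is *valid* if $\mathbb E_h[T_m/J_m]\le f_0$ for all $m$ and all $h\in\mathcal H_0$.

The rest of the paper is arranged as follows. Subsection 4.1 bounds the risk of an arbitrary procedure and decides when $c_{\rm BH}$ can be improved. Subsection 4.2 gives variance bounds for valid procedures at a single alternative. Subsection 4.3 gives the variance–power frontier and the procedures attaining it. Section 5 contains examples, Section 6 is a discussion, and all proofs are in the Appendix.

## 4. Theoretical Results

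### 4.1 A lower bound for every procedure

**Theorem 4.1.** *Let $\mathcal H$ be a complete model, $h^0\in\mathcal H$ supercritical, and $L$ a monotone loss. For every procedure and every neighborhood $\mathcal N$ of $h^0$,*
$$\sup_{h\in\mathcal N}\ \limsup_{m\to\infty}\ \mathbb E_hL(X_m,Y_m)\ \ge\ \mathcal R_L(h^0):=\inf_{a\in[-\infty,\infty]}\mathbb E L(U+a,V+\kappa a),$$
*where the right side is evaluated at $h^0$. If $L$ is continuous, then for a minimizing $a$ the left side for $\mathrm{BH}_a$ tends to $\mathcal R_L(h^0)$ as $\mathcal N$ shrinks to $h^0$.*

The supremum is outside the limit. The bound therefore applies even to procedures whose guarantees hold only at each fixed alternative, with no uniformity.

#### The best possible $\lambda$-power

**Corollary 4.2.** *In the setting of Definition 3.2, the following hold.*

*(a) The closure of the set of pairs attainable with margin $c$ consists of the points of $[0,1]^2$ that are coordinatewise at least as large as some point of the convex hull of*
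$$\Big\{\Big(\Phi\big(\tfrac a\alpha\big),\ \Phi\big(-\tfrac{c+\kappa a}{\sigma}\big)\Big):a\in[-\infty,\infty]\Big\}.$$

*(b) Let $\epsilon,\beta\in(0,1/2)$ and $\omega=\kappa\alpha\,\Phi'(z_\beta)/\{\sigma\,\Phi'(z_\epsilon)\}$. If*
$$\omega\epsilon+\beta<\min(1,\omega),\tag{1}$$
*then the infimum of the margins with which $(\epsilon,\beta)$ is attainable is $c_{\rm BH}$. If the reverse strict inequality holds, the infimum is smaller than $c_{\rm BH}$.*

For $\epsilon=\beta=0.05$, condition (1) reads $1/19<\kappa\alpha/\sigma<19$. In this range no procedure improves on the reduced-level design. When the reverse inequality holds, the improvement comes from occasionally rejecting everything or nothing.

**Remark 4.3.** Knowledge of $h$ does help. The oracle that rejects the smallest p-values for as long as their average $\ell$ is at most $f_0$ has asymptotic FDF variance
$$\gamma^{-2}\int_0^t\ell(1-\ell)\,dG=\alpha^2-\gamma^{-2}\,\mathrm{var}_G(\ell\mathbf 1_t)<\alpha^2 .$$
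The oracle exceedance rule of Basu et al. (2021) is calibrated to this conditional variability. By Corollary 4.2, no version with an estimated $\ell$ can improve on the region in (a) throughout a neighborhood in a complete model.

**Remark 4.4.** Procedures aiming at the level $f$ instead of $f_0$ are covered by replacing $f$ with $f/(1-r)$, provided this is less than one. The benchmark is then the oracle BH procedure.

### 4.2 Minimum variance at the BH power

For valid procedures, a lower bound holds at each individual alternative.

**Theorem 4.5.** *Let $h\in\mathcal H_0$ be supercritical. Suppose a valid procedure has average power at least $\pi-o(m^{-1/2})$ at $h$, and that $\sup_m\mathbb E_h(X_m^2+Y_m^2)<\infty$. Then every subsequential limit law of $(X_m,Y_m)$ has mean zero and covariance matrix*
$$\Sigma+\tau^2\begin{pmatrix}1&\kappa\\ \kappa&\kappa^2\end{pmatrix}\quad\text{for some }\tau\ge0 .$$
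*In particular,*
$$\liminf_m m\,\mathrm{var}(T_m/J_m)\ge\alpha^2,\qquad \liminf_m m\,\mathrm{var}(S_m/M_m)\ge\sigma^2 .$$
*The procedure $\mathrm{BHFDR}(f)$ satisfies the hypotheses and attains both bounds.*

### 4.3 The variance–power frontier

Fix a supercritical $h\in\mathcal H_0$.

**Definition 4.6.** A *profile* is a measurable $\phi:(0,1)\to[0,1]$ with $\int\phi\,dp=f\int\phi\,dG>0$. Put $\gamma_\phi=\int\phi\,dG$ and $\pi_\phi=\int\phi\,dH=(1-f_0)\gamma_\phi/r$. Define
$$\mathcal V(\phi)=\frac{f_0(1-f_0\gamma_\phi)}{\gamma_\phi}-\frac1{\gamma_\phi^2}\int\phi(1-\phi)\,\ell^2\,dG,\qquad \mathcal V_*(\pi_1)=\inf_{\pi_\phi=\pi_1}\mathcal V(\phi).$$

One should think of $\phi(p)$ as the fraction of p-values near $p$ that are rejected. Every profile satisfies $\int\phi\ell\,dG=f_0\gamma_\phi$, and so
$$\int|\phi-\mathbf 1_t|\,|\ell-\ell_*|\,dG=\int(\phi-\mathbf 1_t)(\ell-\ell_*)\,dG=(\ell_*-f_0)(\gamma-\gamma_\phi).\tag{2}$$
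Thus $\pi_\phi\le\pi$, with equality only for $\phi=\mathbf 1_t$. In particular $\mathcal V_*(\pi)=\alpha^2$.

**Theorem 4.7.** *Let $0<\pi_1\le\pi$.*

*(a) Suppose a valid procedure has FDR $f_0-o(m^{-1/2})$ at $h$, and its TPF converges in probability to $\pi_1$ at $h$. Then*
$$\liminf_m m\,\mathrm{var}_h(T_m/J_m)\ge\mathcal V_*(\pi_1).$$

*(b) There is a procedure, tuned to $(r,h,\pi_1)$, whose TPF at $h$ converges in probability to $\pi_1$ and for which $m\,\mathrm{var}_h(T_m/J_m)\to\mathcal V_*(\pi_1)$. Its FDR is exactly $fm_0/m$ for every $m$ and every configuration of independent p-values with $m_0$ uniform nulls.*

*(c) For $\pi_1<\pi$ the optimal profile is almost everywhere unique. For some constants $a_1,a_2$, it is the function*
$$\frac12+\frac{a_1-a_2\ell}{2\ell^2}$$
*truncated to $[0,1]$.*

#### The smoothed BH procedure

The construction perturbs the p-values at random, averages the BH output over the perturbation, and converts the average back into a set.

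**Definition 4.8.** Let $P_i^\circ=\Gamma(P_i,\zeta_i)\ge0$, where the $\zeta_i$ are i.i.d. uniform and independent of the data. Assume that $\mathbb P\{P_i^\circ\le x\}=x$ for $x\in[0,f]$ whenever $P_i$ is uniform. Let $R^\circ$ be the set selected by $\mathrm{BHFDR}(f)$ from the $P_i^\circ$, and let $J^\circ=|R^\circ|$. Writing $\mathbb E_\zeta$ for expectation over the $\zeta_i$ alone, put
$$\varpi_i=\mathbb E_\zeta\frac{I(i\in R^\circ)}{J^\circ},\qquad \varpi=\sum_i\varpi_i,\qquad N=\left\lfloor\frac{\varpi}{\mathbb E_\zeta[I(J^\circ>0)/J^\circ]}\right\rfloor ,$$
where $N$ is needed only if $\varpi>0$.

With probability $1-\varpi$, the *smoothed BH procedure* rejects nothing. Otherwise it lays out consecutive half-open intervals of lengths $N\varpi_i/\varpi$ on $(0,N]$, in increasing order of $P_i$. It draws a new uniform variable $\zeta_0$ and rejects the hypotheses whose intervals meet $\zeta_0+\mathbb Z$.

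The last step is systematic sampling (Madow, 1949). The example in Corollary 4.10 perturbs the p-values by weights, as in Genovese, Roeder and Wasserman (2006), except that the weights are random. Fractional allocations with a kernel in place of the BH indicator also appear in Ramdas (2026).

**Proposition 4.9.** *The smoothed BH procedure has FDR $fm_0/m$ for independent p-values with $m_0$ uniform nulls. Suppose that, in the mixture model, the CDF $G^\circ$ of $P_i^\circ$ satisfies*
$$G^\circ(x)-\frac xf\ge c_0(t^\circ-x)\ \text{ on }[t^\circ/2,t^\circ],\qquad G^\circ(x)-\frac xf\le-c_0(x-t^\circ)\ \text{ on }[t^\circ,f]\tag{3}$$
*for some $t^\circ\in(0,f)$ and $c_0>0$. Then $\phi(p)=\mathbb P\{\Gamma(p,\zeta_1)\le t^\circ\}$ is a profile, and the TPF converges in probability to $\pi_\phi$. Moreover, $X_m$ converges in distribution to $N(0,\mathcal V(\phi))$ and $\mathbb EX_m^2\to\mathcal V(\phi)$.*

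#### The frontier near the BH procedure

**Corollary 4.10.** *Suppose $h$ is differentiable at $t$ with $\dot h(t)<0$. As $\Delta\downarrow0$,*
$$\mathcal V_*(\pi-\Delta)=\alpha^2-(C_h+o(1))\sqrt\Delta,\qquad C_h^2=\frac{2(1-r)^2\ell_*(\ell_*-f_0)}{3r\pi\gamma^3|\dot h(t)|}.$$
*The smoothed BH procedure with $P_i^\circ=P_i/\{1+\rho(2\zeta_i-1)\}$ uses neither $r$ nor $h$. As $\rho\downarrow0$, its limiting power loss and asymptotic FDF variance satisfy the same expansion.*

The frontier therefore has infinite slope at the BH procedure.

## 5. Examples

### 5.1 Two-sided $t$-tests

Izmirlian (2018) models the alternative as a finite mixture from a monotone likelihood ratio family, and uses noncentral $t$ distributions for design. Knowing this family does not evade Theorem 4.1.

**Proposition 5.1.** *Fix the degrees of freedom $d$ and a nonempty open interval in $(0,\infty)$. Consider finite mixtures of noncentral $t_d$ distributions with noncentralities in that interval. Their two-sided p-value densities form a complete model.*

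### 5.2 Rare signals

When signals are rare, the variance reduction can be arbitrarily large at an arbitrarily small cost in power.

**Proposition 5.2.** *Consider two-sided $z$-tests with a common effect size. Fix $f$ and $\pi\in(0,1)$, let $r\downarrow0$, and choose the effect size so that the plug-in power equals $\pi$. There are powers $\pi_1(r)\to\pi$ such that $\mathcal V_*(\pi_1(r))/\alpha^2\to0$.*

Here $m\to\infty$ first, for each fixed $r$.

## 6. Discussion

The variances of the BH procedure cannot be lowered by a valid procedure that keeps its power in the sense of Theorem 4.5. Under (1), the design rules built on these variances are optimal as well. Both conclusions have the same source. Part of the variation in the number of false positives is visible in the p-values, but it cannot be distinguished from a small change in the alternative.

Smoothing gets around this by rejecting a controlled fraction of the p-values in each region, which makes the FDF less sensitive to the local counts. In doing so it exchanges some likely signals for likely nulls. It is useful when a stable FDF is itself the goal. By Theorem 4.1, it does not improve the trade-off between the upper tail of the FDF and the power.

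Our bounds are asymptotic, and we have not studied their finite-sample accuracy. They assume independence and fixed $r$. Theorem 4.1 does not cover a parametric model of fixed dimension, and it does not measure the additional cost of not knowing $r$.

## 7. Appendix: Proofs

We use Donsker's theorem, the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality and the Lindeberg–Feller theorem in their standard forms (van der Vaart, 1998). The averaging in the proof of Theorem 4.1 adapts the arguments of Hájek and Le Cam (ibid., Chapter 8) to an unobserved random target. Lemma 7.2 adapts the argument of Chapman and Robbins (1951).

Write $\ell_i=\ell(P_i)$ and $\bar\xi_i=1-\xi_i$, and let
$$\mathbb G_m\psi=m^{-1/2}\sum_i\{\psi(\xi_i,P_i)-\mathbb E\psi\},\qquad U_m=\mathbb G_mu,\qquad V_m=\mathbb G_mv .$$

Given $\mathcal D_m$, the $\bar\xi_i$ are independent Bernoulli($\ell_i$) variables. Consider a sum $\sum_ic_{m,i}(\bar\xi_i-\ell_i)$ with $\mathcal D_m$-measurable coefficients. Suppose that, in probability, $\max_i|c_{m,i}|\to0$ and the conditional covariance converges to a constant. Then the conditional law converges in probability to the corresponding centered normal law, in the bounded Lipschitz metric. We call this the *conditional CLT*.

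Let $w=(u,v)^\top$. Its conditional mean $\bar w=\mathbb E[w\mid P]$ has components
$$\bar u=\gamma^{-1}(\ell\mathbf 1_t-f_0\gamma),\qquad \bar v=r^{-1}\{(1-\ell)(\mathbf 1_t-\pi)+b(\mathbf 1_t-\gamma)\}.$$
On $(t,1)$, the function $\bar u$ is a nonzero constant and $\bar v$ is not constant. Hence $\mathrm{cov}(\bar w)$ and $\Sigma$ are nonsingular.

### A decomposition for arbitrary procedures

Put $W_m=\mathbb G_m\mathbf 1_t$, $K_m=\sqrt m(J_m/m-\gamma)$ and $d_i=I(i\in R_m)-\mathbf 1_t(P_i)$. Define
$$A_m=\frac{(\ell_*-f_0)K_m-\ell_*W_m}{\gamma},\qquad D_m=m^{-1/2}\sum_id_i(\bar\xi_i-\ell_*).$$
Note that $A_m$ is $\mathcal D_m$-measurable.

**Lemma 7.1.** *For supercritical $h$ and any procedure,*
$$\frac{T_m-f_0J_m}{\gamma\sqrt m}=U_m+A_m+\frac{D_m}\gamma,\qquad \frac{S_m-\pi M_m}{r\sqrt m}=V_m+\kappa A_m-\frac{D_m}r,\tag{4}$$
*and $D_m\ge-o_p(1)$. For every continuous monotone loss $L$,*
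$$L(X_m,Y_m)\ge L(U_m+A_m,V_m+\kappa A_m)-o_p(1).\tag{5}$$

*Proof.* By the definitions,
$$m^{-1/2}(T_m-mf_0\gamma)=\gamma U_m+\ell_*(K_m-W_m)+D_m .$$
Subtracting $f_0K_m$ gives the first identity. For the second, use $S_m=J_m-T_m$ and $(1-\ell_*)(K_m-W_m)=r\kappa A_m+bW_m$.

Next write $D_m=D_m'+D_m''$, where
$$D_m'=m^{-1/2}\sum_i|d_i|\,|\ell_i-\ell_*|\ge0,\qquad D_m''=m^{-1/2}\sum_id_i(\bar\xi_i-\ell_i).$$
For every $\eta>0$,
$$\mathbb E[D_m''^2\mid\mathcal D_m]\le\frac1m\sum_i|d_i|\le\min\Big\{1,\ \frac{\#\{i:|\ell_i-\ell_*|\le\eta\}}m+\frac{D_m'}{\eta\sqrt m}\Big\}.$$
Since $\ell_1$ has no atoms, $D_m''=o_p(1)$ on $\{D_m'\le m^{1/4}\}$. On the complement, $D_m'$ dominates $D_m''=O_p(1)$. Thus $D_m\ge-o_p(1)$.

Because $M_m/(mr)\to1$, (4) gives $\Phi(Y_m)\le\Phi(V_m+\kappa A_m)+o_p(1)$. We also have $\Phi(X_m)\ge\Phi(U_m+A_m)-o_p(1)$, as three cases show.

- On $\{|A_m|\le m^{1/4}\}$, we have $J_m/(m\gamma)=1+o_p(1)$, and (4) applies directly.
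- On $\{A_m>m^{1/4}\}$, $J_m>0$ with high probability and $m\gamma/J_m\ge\gamma$. So $\Phi(X_m)=1-o_p(1)$.
- On $\{A_m<-m^{1/4}\}$, we have $\Phi(U_m+A_m)=o_p(1)$.

Monotonicity and uniform continuity of $L$ in the coordinates $(\Phi(x),\Phi(y))$ give (5). ∎

### Proof of Proposition 2.3

The cases $a=\pm\infty$ are immediate. Otherwise let $f_m$ be the nominal level and $\hat t=f_mJ_m/m$ the threshold. The Glivenko–Cantelli theorem and strict concavity give $\hat t\to t$. The empirical CDF at $\hat t$ equals $J_m/m$, so Donsker's theorem gives
$$K_m=W_m+\{g(t)+o_p(1)\}\sqrt m(\hat t-t)+o_p(1).$$
The definition of $\hat t$ gives
$$\sqrt m(\hat t-t)=fK_m+\frac{\gamma a}{1-r}+o_p(1).$$
Since $fg(t)<1$, both quantities are $O_p(1)$. Solving the two equations yields $A_m=a+o_p(1)$. Donsker's theorem also gives
$$D_m=\sqrt m\big[(1-r)(\hat t-t)-\ell_*\{G(\hat t)-G(t)\}\big]+o_p(1)=o_p(1),$$
because $\ell_*g(t)=1-r$. Now apply (4) and the ordinary CLT. ∎

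### Proof of Theorem 4.1

*Step 0: reductions.* In the coordinates $(\Phi(x),\Phi(y))$, the Lipschitz functions $L_n(z)=\inf_{z'}\{L(z')+n\|z-z'\|_1\}$ are monotone losses that increase to $L$. Compactness of $[-\infty,\infty]$ gives $\mathcal R_{L_n}\uparrow\mathcal R_L$. We may therefore assume that $L$ is Lipschitz. Below, $C$ depends only on $L$ and $r$.

Suppose densities in $\mathcal H$ converge in $L^2$ to a supercritical member. Being monotone, they converge locally uniformly. They are eventually supercritical, and $t,\gamma,\pi,\ell_*,\kappa,\Sigma$ and $\mathcal R_L$ all converge. The functions
$$\bar ug=\gamma^{-1}\{(1-r)\mathbf 1_t-f_0\gamma g\},\qquad \bar vg=h(\mathbf 1_t-\pi)+r^{-1}b(\mathbf 1_t-\gamma)g$$
converge in $L^2$ as well. Together with Proposition 2.3, this continuity proves the last assertion of the theorem.

*Step 1: a two-dimensional submodel.* Fix a small $\eta>0$. The components of $\bar wg$ integrate to zero. By completeness there is $k=(k_1,k_2)^\top$, with components in the span of some $h_1,\dots,h_n\in\mathcal H$, such that $\int k=0$ and $\|rk-\bar wg\|_2<\eta$ at $h^0$. Put
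$$h_\vartheta=(1-\delta)h^0+\frac\delta n\sum_{j=1}^nh_j+\vartheta^\top k .$$
Choose $\delta>0$ small, and then a small open ball $B\subset\mathbb R^2$ about zero. We can ensure that, for all $\vartheta\in B$:

- $h_\vartheta\in\mathcal N$, and its coefficient on each $h_j$ is at least $\delta/(2n)$, so that $k/h_\vartheta$ is bounded;
- $\|rk-\bar wg\|_2<\eta$, with $\bar w$ and $g$ computed at $h_\vartheta$;
- $\mathcal R_L(h_\vartheta)\ge\mathcal R_L(h^0)-\eta$.

Let $q_m(\vartheta)=\mathbb E_{h_\vartheta}L(X_m,Y_m)$ on $B$, and $q_m=0$ elsewhere.

*Step 2: local alternatives.* Fix $\vartheta\in B$ and compute all constants, as well as $A_m,U_m,V_m$ and $Y_m$, at $h=h_\vartheta$. The score $s=rk/g$ is bounded and centered under $G$, and
$$\|s-\bar w\|_{L^2(G)}\le\eta/\sqrt{1-r}.$$
So $\mathcal I=\int ss^\top dG$ is nonsingular when $\eta$ is small. Put $Z_m=m^{-1/2}\sum_is(P_i)$.

For $\theta\in\mathbb R^2$, let $\mathbb P_\theta$ correspond to the density $h+\theta^\top k/\sqrt m$. Since $k/h$ is bounded, the likelihood ratio of the labels and p-values has bounded second moment. Hence terms that are $o_p(1)$ under $h$ remain so under $\mathbb P_\theta$.

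Direct integration gives
$$\mathbb E_\theta Z_m=\mathcal I\theta,\qquad \mathbb E_\theta U_m=0,\qquad \mathbb E_\theta V_m=y_\theta:=(1+b)\int_0^t\theta^\top k\,dp .$$
Differentiating the equation $G(t)=t/f$, and using $rh(t)/\{1/f-g(t)\}=b$, we also get
$$\sqrt m\,\{\pi(h+\theta^\top k/\sqrt m)-\pi(h)\}\to y_\theta .$$
Apply (5) to the loss $L(x,y-y_\theta)$. This yields
$$q_m(\vartheta+\theta/\sqrt m)\ge\mathbb E_\theta L(U_m+A_m,\ V_m-y_\theta+\kappa A_m)-o(1).\tag{6}$$

Let $\bar w_\theta=\mathbb E_\theta[w\mid P]$, which converges uniformly to $\bar w$. Then
$$(U_m,V_m-y_\theta)^\top=m^{-1/2}\sum_i\{w(\xi_i,P_i)-\bar w_\theta(P_i)\}+(Z_m-\mathcal I\theta)+E_m,$$
where $E_m$ is the centered, scaled sum of $\bar w_\theta-s$. Thus $\limsup_m\mathbb E_\theta|E_m|^2\le\eta^2/(1-r)$. By the conditional CLT under $\mathbb P_\theta$, the conditional law of the first sum tends to that of $\widetilde Z\sim N(0,\Sigma-\mathrm{cov}(\bar w))$. Define
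$$\psi(a,z)=\mathbb E L\big(z+\widetilde Z+a(1,\kappa)^\top\big).$$
Since $A_m$ and $Z_m$ are $\mathcal D_m$-measurable and $L$ is Lipschitz, (6) becomes
$$q_m(\vartheta+\theta/\sqrt m)\ge\mathbb E_\theta\psi(A_m,Z_m-\mathcal I\theta)-C\eta-o(1).\tag{7}$$

*Step 3: averaging over $\theta$.* The likelihood ratio on $\mathcal D_m$ is
$$\prod_i\{1+\theta^\top s(P_i)/\sqrt m\}=\exp(\theta^\top Z_m-\theta^\top\mathcal I\theta/2)+o_p(1).$$
Both the product and the exponential are bounded in $L^2$, because $s$ is bounded. The remainder therefore tends to zero in $L^1$.

Let $\Lambda_\varrho$ be uniform on the centered ball $B_\varrho$ of radius $\varrho>1$. Average (7) over $\Lambda_\varrho$, and bound the result below by taking the infimum over the value of $A_m$. Then use $Z_m\to Z\sim N(0,\mathcal I)$ in distribution. With $p_{\mathcal I}$ the density of $Z$, we obtain
$$\liminf_m\int q_m(\vartheta+\theta/\sqrt m)\,d\Lambda_\varrho\ \ge\ \frac1{|\mathcal IB_\varrho|}\int\inf_a\int_{\mathcal IB_\varrho}p_{\mathcal I}(z-\mu)\,\psi(a,z-\mu)\,d\mu\,dz-C\eta .$$
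For $z\in\mathcal IB_{\varrho-\sqrt\varrho}$, the inner infimum is at least
$$\inf_a\mathbb E\psi(a,Z)-\mathbb P\{Z\notin\mathcal IB_{\sqrt\varrho}\}.$$
Also, $Z$ can be coupled with a $N(0,\mathrm{cov}(\bar w))$ vector at $L^2$ distance $\|s-\bar w\|_{L^2(G)}$. So $\inf_a\mathbb E\psi(a,Z)\ge\mathcal R_L(h_\vartheta)-C\eta$. It follows that, for every $\vartheta\in B$,
$$\liminf_{\varrho\to\infty}\ \liminf_m\int q_m(\vartheta+\theta/\sqrt m)\,d\Lambda_\varrho(\theta)\ge\mathcal R_L(h^0)-C\eta .\tag{8}$$

*Step 4: fixed alternatives.* Since $q_m\ge0$ vanishes outside $B$,
$$\int_Bq_m(\vartheta+\theta/\sqrt m)\,d\vartheta\le\int_Bq_m(\vartheta)\,d\vartheta .$$
Integrate (8) over $B$ and apply Fatou's lemma twice. This gives $\liminf_m|B|^{-1}\int_Bq_m\ge\mathcal R_L(h^0)-C\eta$. The reverse Fatou lemma then gives
$$\sup_{\vartheta\in B}\limsup_mq_m(\vartheta)\ge\mathcal R_L(h^0)-C\eta .$$
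Let $\eta\downarrow0$. ∎

### Proof of Corollary 4.2

(a) Apply Theorem 4.1 to the losses $\mu I(x>0)+(1-\mu)I(y<-c)$ for $\mu\in[0,1]$. Every attainable pair then lies in every supporting half-plane of the closed convex set formed by adding the nonnegative quadrant to the hull. It therefore lies in that set.

Conversely, a point of the hull is a mixture of at most three points of the curve. Choose independently among the corresponding procedures $\mathrm{BH}_a$. By Proposition 2.3, the limiting probabilities at $h^0$ are the coordinates of the point. They are continuous in $h$, so every strictly larger pair is attainable.

(b) If $c>c_{\rm BH}$, then $\mathrm{BH}_a$ with $a$ slightly below $a_0=-\alpha z_\epsilon$ attains $(\epsilon,\beta)$. Now put
$$F_c(a)=\omega\Phi(a/\alpha)+\Phi(-(c+\kappa a)/\sigma).$$
For $c=c_{\rm BH}$, the derivative $F_c'$ has the sign of a polynomial of degree at most two. That polynomial vanishes at $a_0$ with slope $z_\epsilon/\alpha+\kappa z_\beta/\sigma>0$. So $a_0$ is the only finite local minimum. Moreover,
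$$F_c(a_0)=\omega\epsilon+\beta,\qquad F_c(-\infty)=1,\qquad F_c(\infty)=\omega .$$
Under (1), $a_0$ is the global minimum. For smaller $c$, $F_c$ is strictly larger at finite $a$ and unchanged at $\pm\infty$. Compactness gives $\min F_c>\omega\epsilon+\beta$, and (a) shows that $(\epsilon,\beta)$ is not attainable.

If the reverse strict inequality holds, one endpoint of the curve for $c=c_{\rm BH}$ lies strictly below the tangent line at $(\epsilon,\beta)$. Mix this endpoint, with a small weight, with a suitable point of the curve near $(\epsilon,\beta)$. To first order we can move in any positive combination of the direction toward the endpoint and either tangent direction. We can therefore decrease both coordinates strictly. By continuity, $c$ can then be decreased. ∎

### A consequence of validity

**Lemma 7.2.** *Suppose a valid procedure satisfies $\sup_m\mathbb E_hX_m^2<\infty$ and $\mathbb E_hX_m\to0$. Then*
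$$\mathbb E_h[X_m\,\mathbb G_m(\xi q)]\to0$$
*for every $q\in L^2(H)$ with $\int q\,dH=0$.*

*Proof.* By the Cauchy–Schwarz inequality, it suffices to treat a dense set of $q$. Since $h$ is injective, we may take $q=\chi(h)$, where $\chi$ is a compactly supported Lipschitz function on $(0,\infty)$ plus a constant.

Then $x\chi(x)$ is Lipschitz. Hence $h(1+\theta q/\sqrt m)\in\mathcal H_0$ for $|\theta|\le1$ and large $m$. The likelihood ratio of this alternative is $\mathcal L_m=\prod_i\{1+\theta\xi_iq(P_i)/\sqrt m\}$. With $j=r\int q^2dH$, orthogonality of the terms in its expansion gives
$$\mathbb E\{\mathcal L_m-1-\theta\,\mathbb G_m(\xi q)\}^2\le e^{\theta^2j}-1-\theta^2j=O(\theta^4).$$
Validity says that $\mathbb E[X_m\mathcal L_m]\le0$. Therefore
$$\theta\,\mathbb E[X_m\mathbb G_m(\xi q)]\le-\mathbb EX_m+O(\theta^2).$$
Let $m\to\infty$, and then let $\theta\to0$ from both sides. ∎

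Let $\mathcal S$ be the set of bounded functions $s$ that vanish near $1$ and satisfy $\int s\,dG=0$. It is dense in the centered subspace of $L^2(G)$. For $s\in\mathcal S$, the function $q=s/(1-\ell)$ is bounded, satisfies $\int q\,dH=0$, and obeys
$$\xi q=s-(\bar\xi-\ell)q .\tag{9}$$

### Proof of Theorem 4.5

Tightness of $(X_m,Y_m)$ implies $J_m/m\to\gamma$ in probability. So the left sides of (4) are $X_m+o_p(1)$ and $Y_m+o_p(1)$. The linear system (4) is nonsingular in $(A_m,D_m)$, so these variables are tight too.

Along a subsequence we obtain square-integrable joint limits with
$$X=U+A+D/\gamma,\qquad Y=V+\kappa A-D/r,\qquad D\ge0 .$$
The hypotheses give $\mathbb EX\le0\le\mathbb EY$. But $\kappa\mathbb EX-\mathbb EY=(\kappa/\gamma+1/r)\mathbb ED$. Hence $D=0$ and $\mathbb EA=\mathbb EX=\mathbb EY=0$. In particular, Lemma 7.2 applies along the subsequence.

Fix $s\in\mathcal S$, let $q$ be as in (9), and decompose
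$$u=\xi q+(\bar u-s)+e .$$
Here $e$ is bounded and $\mathbb E[e\mid P]=0$. Along a further subsequence, let $Z^{(1)},Z^{(2)},Z^{(3)}$ be the joint limits of $\mathbb G_m$ applied to the three terms.

- Lemma 7.2 and uniform integrability give $\mathbb E[XZ^{(1)}]=0$. Also $\mathbb E[UZ^{(1)}]=\mathbb E[u\xi q]=0$. Hence $\mathbb E[AZ^{(1)}]=0$.
- We have $|\mathbb E[AZ^{(2)}]|\le\|A\|_2\|\bar u-s\|_{L^2(G)}$.
- By the conditional CLT, $Z^{(3)}$ is centered and independent of $A$.

Letting $s$ approach $\bar u$ gives $\mathbb E[AU]=0$. The same argument with $v$ in place of $u$ in the decomposition gives $\mathbb E[AV]=0$. This proves the covariance formula with $\tau^2=\mathbb EA^2$. The variance bounds follow by Fatou's lemma.

For $\mathrm{BHFDR}(f)$, use the estimates in Step 2 of the next proof with $P_i^\circ=P_i$. They bound $X_m$, $\sqrt m(J_m/m-\gamma)$ and $\sqrt m(T_m/m-f_0\gamma)$ in $L^4$. Since $M_m$ is binomial and $|Y_m|\le\sqrt m$, they bound $Y_m$ in $L^4$ too. Proposition 2.3 then gives convergence of the first two moments. ∎

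### Proof of Proposition 4.9

*Step 1: the FDR.* If $\varpi>0$, then $N\ge1$. Since $\varpi_i\le\mathbb E_\zeta[I(J^\circ>0)/J^\circ]$, every interval has length at most one. So the sampling step rejects exactly $N$ hypotheses, and includes $i$ with probability $N\varpi_i/\varpi$. Consequently
$$\mathbb E\big[I(i\in R_m)/J_m\mid P_1,\dots,P_m\big]=\varpi_i .$$
The FDR therefore equals that of $R^\circ$. The latter is $fm_0/m$, since BH uses uniformity only on $[0,f]$.

*Step 2: the perturbed procedure.* We have $\int\phi\,dp=t^\circ$ and $\int\phi\,dG=G^\circ(t^\circ)=t^\circ/f$. So $\phi$ is a profile.

Let $\varepsilon_m$ be the uniform distance between $G^\circ$ and the empirical CDF $G_m^\circ$ of the $P_i^\circ$. The threshold is
$$\hat t=fJ^\circ/m=\sup\{x\le f:G_m^\circ(x)\ge x/f\}.$$
By (3), $|\hat t-t^\circ|$ is at most a constant times $\varepsilon_m$. By the DKW inequality, $\sqrt m(J^\circ/m-\gamma_\phi)$ has sub-Gaussian tails.

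Let $X_m^\circ$ be the scaled FDF error of $R^\circ$. When $J^\circ>0$,
$$X_m^\circ=\frac m{J^\circ}\,\mathbb G_m\{\bar\xi I(P^\circ\le x)\}\Big|_{x=\hat t}.$$
On $\{J^\circ\ge m\gamma_\phi/2\}$, the DKW inequality bounds this in $L^4$. The complement has exponentially small probability, and always $|X_m^\circ|\le\sqrt m$. So $X_m^\circ$ is bounded in $L^4$, and Donsker's theorem gives
$$X_m^\circ=\gamma_\phi^{-1}\,\mathbb G_m\{\bar\xi I(P^\circ\le t^\circ)\}+o_{L^2}(1).$$
Taking conditional expectations given the original p-values, we find
$$\sqrt m\Big(\sum_i\varpi_i\ell_i-f_0\Big)=\gamma_\phi^{-1}\,\mathbb G_m(\phi\ell)+o_{L^2}(1).\tag{10}$$
Also, $R^\circ$ differs from $\{i:P_i^\circ\le t^\circ\}$ by $o_p(m)$ indices. Hence, for every bounded $\psi$,
$$\sum_i\varpi_i\psi(P_i)\to\gamma_\phi^{-1}\int\phi\psi\,dG\quad\text{in probability.}\tag{11}$$

*Step 3: sampling.* For each $\eta>0$, the event $\{|J^\circ/m-\gamma_\phi|>\eta\}$ has exponentially small probability. By Markov's inequality, its conditional probability given the p-values is exponentially small outside an event of exponentially small probability. Outside such an event, therefore, $1-\varpi$ is exponentially small, $J_m=N$, and $|N/m-\gamma_\phi|\le2\eta$ for large $m$.

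In systematic sampling, the count in every initial segment differs from the total interval length of that segment by less than one. The overall totals agree. Summation by parts gives, on $\{J_m>0\}$,
$$\Big|\frac1{J_m}\sum_{i\in R_m}\psi(P_i)-\frac1\varpi\sum_i\varpi_i\psi(P_i)\Big|\le\frac{\mathrm{TV}(\psi)}N ,$$
where $\mathrm{TV}$ denotes total variation. We apply this to $\psi=\ell$ and $\psi=\ell(1-\ell)$, both of bounded variation.

Put $\bar X_m=\mathbb E[X_m\mid\mathcal D_m]$. By (10),
$$\bar X_m=\gamma_\phi^{-1}\mathbb G_m(\phi\ell)+o_{L^2}(1).$$
By (11),
$$\mathrm{var}(X_m\mid\mathcal D_m)=\frac m{J_m^2}\sum_{i\in R_m}\ell_i(1-\ell_i)\to\gamma_\phi^{-2}\int\phi\ell(1-\ell)\,dG$$
in probability. The convergence also holds in $L^1$, by the exponential bounds above. Finally,
$$\gamma_\phi^{-2}\Big\{\mathrm{var}_G(\phi\ell)+\int\phi\ell(1-\ell)\,dG\Big\}=\mathcal V(\phi).\tag{12}$$
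This gives $\mathbb EX_m^2\to\mathcal V(\phi)$, and the conditional CLT gives the normal limit. The TPF converges to $(1-f_0)\gamma_\phi/r=\pi_\phi$. ∎

### Proof of Theorem 4.7

(a) Pass to a subsequence realizing the lower limit, which we may assume finite. Then $T_m/J_m\to f_0$ and $J_m/m\to\gamma_1:=r\pi_1/(1-f_0)$ in probability.

Along a further subsequence, the functions
$$\phi_m(p)=m^{-1}\sum_i\mathbb P\{i\in R_m\mid P_i=p\}$$
converge weakly in $L^2(G)$ to some $\phi$ with values in $[0,1]$. For bounded $\psi$ it follows that
$$\mathbb E\Big[J_m^{-1}\sum_{i\in R_m}\psi(P_i)\Big]\to\gamma_1^{-1}\int\phi\psi\,dG .\tag{13}$$
Taking $\psi=1$ and $\psi=\ell$ shows that $\phi$ is a profile with $\pi_\phi=\pi_1$.

Let $\bar X_m=\mathbb E[X_m\mid\mathcal D_m]$, so that
$$X_m-\bar X_m=\sqrt m\,J_m^{-1}\sum_{i\in R_m}(\bar\xi_i-\ell_i).$$
From (13) and $J_m/m\to\gamma_1$, we get
$$\liminf_m\mathbb E(X_m-\bar X_m)^2\ge\gamma_1^{-2}\int\phi\ell(1-\ell)\,dG .$$
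For $s\in\mathcal S$, equation (9) gives the exact identity
$$\mathbb E[X_m\mathbb G_m(\xi q)]=\mathbb E[\bar X_m\mathbb G_ms]-\mathbb E\Big[J_m^{-1}\sum_{i\in R_m}\ell_is(P_i)\Big].$$
The left side tends to zero by Lemma 7.2. So $\mathbb E[\bar X_m\mathbb G_ms]\to\gamma_1^{-1}\int\phi\ell s\,dG$. The Cauchy–Schwarz inequality and the density of $\mathcal S$ yield
$$\liminf_m\mathbb E\bar X_m^2\ge\gamma_1^{-2}\,\mathrm{var}_G(\phi\ell).$$
Add the two bounds and use (12) and $\mathbb EX_m\to0$.

(c) The profiles with $\pi_\phi=\pi_1$ form a weakly compact convex set, which contains $(\gamma_1/\gamma)\mathbf 1_t$. On this set $\mathcal V$ is strictly convex and continuous, so it has a unique minimizer.

Suppose $\gamma_1<\gamma$, and consider the convex set of pairs $(\int\phi\,dG,\int\phi\ell\,dG)$ with $0\le\phi\le1$. It contains $(0,0)$ and $(1,1-r)$. At first coordinate $\gamma_1$, the indicator of an initial interval gives a second coordinate below $f_0\gamma_1$, and a constant function gives one above. Hence $(\gamma_1,f_0\gamma_1)$ is an interior point.

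Lagrange multipliers $a_1,a_2$ therefore exist, and the minimizer maximizes $\phi(1-\phi)\ell^2+\phi(a_1-a_2\ell)$ pointwise. This gives the stated formula.

(b) Let $\phi$ be the minimizer and $t^\circ=\int\phi\,dp$. Define
$$\Gamma(p,\zeta)=\begin{cases}\int_0^p\phi(x)\,dx,&\zeta\le\phi(p),\\[2pt] 1-\int_0^p\{1-\phi(x)\}\,dx,&\zeta>\phi(p).\end{cases}$$
When $P$ is uniform, the first branch produces Lebesgue measure on $(0,t^\circ)$ and the second produces Lebesgue measure on $(t^\circ,1)$. So $P^\circ$ is uniform.

The variable $P$ is almost surely a function $p(P^\circ)$, where $p(\cdot)$ is strictly increasing on $(0,t^\circ)$ and strictly decreasing on $(t^\circ,1)$. In the mixture model, $P^\circ$ thus has density $g(p(x))$. It follows that $G^\circ$ is strictly concave on $[0,t^\circ]$ and convex on $[t^\circ,1]$. Also
$$G^\circ(0)=0,\qquad G^\circ(t^\circ)=t^\circ/f,\qquad G^\circ(1)=1<1/f .$$
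Comparison with chords gives (3). The profile in Proposition 4.9 is $\phi$, and that proposition completes the proof. ∎

### Proof of Corollary 4.10

Let $\pi_\phi=\pi-\Delta$. By (2),
$$\int|\phi-\mathbf 1_t|\,|\ell-\ell_*|\,dG=\delta:=(\ell_*-f_0)\gamma\Delta/\pi .$$
Write $Q(\phi)=\int\phi(1-\phi)\ell^2dG$, so that $\mathcal V(\phi)=\alpha^2+O(\Delta)-Q(\phi)/\gamma_\phi^2$.

For $\mu>0$, maximizing pointwise over $|\phi-\mathbf 1_t|$ gives
$$Q(\phi)\le\mu\delta+\int\frac{(\ell^2-\mu|\ell-\ell_*|)_+^2}{4\ell^2}\,dG=\mu\delta+(1+o(1))\frac{g(t)\ell_*^4}{6\mu\dot\ell(t)}$$
as $\mu\to\infty$. Here the support of the integrand shrinks to $t$, and we substituted $p=t+x/\mu$. Optimizing over $\mu$ gives
$$Q(\phi)^2\le(1+o(1))\,\frac{2\delta g(t)\ell_*^4}{3\dot\ell(t)}.\tag{14}$$

Now take the stated perturbation, with $\rho<1$ and $f(1+\rho)<1$. It preserves uniformity on $[0,f]$, and
$$G^\circ(x)=\mathbb E\,G\big(x\{1+\rho(2\zeta_1-1)\}\big)$$
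is strictly concave there. For small $\rho$ it satisfies (3) at a point $t^\circ$ that depends continuously on $\rho$ and tends to $t$. Expanding $G$ to second order at $t$ gives
$$\{1/f-g(t)\}(t-t^\circ)\sim|\dot g(t)|\,t^2\rho^2/6,\qquad\text{so that}\qquad \delta\sim g(t)\dot\ell(t)\,t^2\rho^2/6 .$$
The profile falls linearly from $1$ to $0$ on an interval of half-width $\rho t^\circ$ about $t^\circ$. Hence $Q(\phi)\sim g(t)\ell_*^2t\rho/3$, which gives asymptotic equality in (14). By continuity, every sufficiently small $\Delta$ arises in this way. Substituting $g(t)\ell_*=1-r$ and $\dot\ell(t)=r\ell_*|\dot h(t)|/g(t)$ yields $C_h$. ∎

### Proof of Proposition 5.1

Let $x(p)$ be the two-sided critical value at level $p$, and put $y(p)=x(p)^2/\{x(p)^2+d\}$. The Poisson mixture representation of the noncentral beta distribution gives
$$h_\nu(p)=e^{-\nu^2/2}\sum_{j\ge0}\frac{((d+1)/2)_j}{(1/2)_j\,j!}\Big(\frac{\nu^2y(p)}2\Big)^j ,$$
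where $(\cdot)_j$ is the rising factorial. This density is bounded, continuous and strictly decreasing.

Suppose $\psi\in L^2$ is orthogonal to $h_\nu$ for all $\nu$ in an interval. The series is entire in $\nu$ and has positive coefficients, so $\int\psi y^j\,dp=0$ for every $j\ge0$. Since $y$ is a homeomorphism of $(0,1)$, the Weierstrass approximation theorem gives $\psi=0$. Thus the span is dense. ∎

### Proof of Proposition 5.2

Here $t=fr\pi/(1-f_0)\to0$, and the effect size is determined by $H(t)=\pi$. For fixed $c>0$, the critical values at levels $ct$ and $t$ differ by $o(1)$. The normal density is bounded, so $H(ct)\to\pi$.

Fix $\eta\in(0,1)$. For $c>\eta$, let $\phi$ equal $1$ on $(0,\eta t]$, $\eta$ on $(\eta t,ct]$, and $0$ elsewhere. It is a profile exactly when
$$\eta+\eta(c-\eta)=\pi^{-1}\int\phi\,dH .$$
By the intermediate value theorem, for small $r$ there is a solution $c$ tending to $\eta+(1-\eta)/\eta$. For this profile, $\pi_\phi\to\pi$ and $\gamma_\phi/\gamma\to1$. Using $\ell^2\ge\ell-(1-\ell)$, we obtain
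$$Q(\phi)\ge\eta(1-\eta)\big[(1-r)(c-\eta)t-r\{H(ct)-H(\eta t)\}\big]=(1-\eta)^2f_0\gamma\,(1+o(1)).$$
Since $\gamma\to0$, it follows that $\limsup\mathcal V(\phi)/\alpha^2\le1-(1-\eta)^2$. Let $\eta$ tend to zero sufficiently slowly with $r$. ∎

## References

Arias-Castro, E. and S. Chen (2017). Distribution-free multiple testing. *Electron. J. Stat.* 11, 1983–2001.

Basu, P., L. Fu, A. Saretto and W. Sun (2021). An empirical Bayes approach to controlling the false discovery exceedance. arXiv:2111.03885.

Benjamini, Y. and Y. Hochberg (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Stat. Soc. Ser. B* 57, 289–300.

Benjamini, Y. and D. Yekutieli (2001). The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.* 29, 1165–1188.

Chapman, D. G. and H. Robbins (1951). Minimum variance estimation without regularity assumptions. *Ann. Math. Statist.* 22, 581–586.

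Chi, Z. (2007). On the performance of FDR control: constraints and a partial solution. *Ann. Statist.* 35, 1409–1431.

Genovese, C., K. Roeder and L. Wasserman (2006). False discovery control with p-value weighting. *Biometrika* 93, 509–524.

Genovese, C. and L. Wasserman (2004). A stochastic process approach to false discovery control. *Ann. Statist.* 32, 1035–1061.

Heller, R. and S. Rosset (2021). Optimal control of false discovery criteria in the two-group model. *J. R. Stat. Soc. Ser. B* 83, 133–155.

Izmirlian, G. (2018). Average power and λ-power in multiple testing scenarios when the Benjamini-Hochberg false discovery rate procedure is used. arXiv:1801.03989.

Madow, W. G. (1949). On the theory of systematic sampling, II. *Ann. Math. Statist.* 20, 333–354.

Neuvial, P. (2008). Asymptotic properties of false discovery rate controlling procedures under independence. *Electron. J. Stat.* 2, 1065–1110.

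Nguyen, V. H. and C. Matias (2014). On efficient estimators of the proportion of true null hypotheses in a multiple testing setup. *Scand. J. Stat.* 41, 1167–1194.

Nie, Y. and Y. Wu (2023). Large-scale multiple testing: fundamental limits of false discovery rate control and compound oracle. arXiv:2302.06809.

Rabinovich, M., A. Ramdas, M. I. Jordan and M. J. Wainwright (2020). Optimal rates and tradeoffs in multiple testing. *Statist. Sinica* 30, 741–762.

Ramdas, A. (2026). The stable false discovery rate. arXiv:2611.19585.

Roquain, E. and F. Villers (2011). Exact calculations for false discovery proportion with application to least favorable configurations. *Ann. Statist.* 39, 584–612.

Sun, W. and T. T. Cai (2007). Oracle and adaptive compound decision rules for false discovery rate control. *J. Amer. Statist. Assoc.* 102, 901–912.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
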